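\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\Aw}{\mathbb{A}_\omega}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title[Stabilization with nonlocal B.C.: a short proof]{A short proof of the exponential stabilization of a heat equation with nonlocal boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of Munteanu's theorem on the boundary stabilization of the 1-D heat equation under the nonlocal condition $y'(0)+y'(\pi)+\alpha y(\pi)=0$, $\alpha>0$. One partial fraction expansion gives both his feedback and the closed-loop eigenvalues, and the decay then follows from a $2\times2$ linear system. No Riesz basis, lifting or splitting of the state is needed. The linear equation is stabilized at any prescribed rate. So is the semilinear one, for small $L^2$ data, when the nonlinearity is continuous in $y$ and bounded by $C|y|^m$ with $1<m\le5$; uniqueness holds under a Lipschitz-type condition. The original statement allows every $m>0$ and has no Lipschitz condition. We show by examples that it fails in that generality.
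\end{abstract}

\maketitle

\section{Introduction of the problem}

We study the closed-loop heat equation
\begin{equation}\label{eq}
\left\{\begin{array}{l}
y_t-y''-cy=f(t,x,y),\quad t>0,\ x\in(0,\pi),\\[4pt]
y(t,0)=\int_0^\pi\omega(x)y(t,x)\,dx,\quad t>0,\\[4pt]
y'(t,0)+y'(t,\pi)+\alpha y(t,\pi)=0,\quad t>0,\\[4pt]
y(0,x)=y_o(x),\quad x\in(0,\pi),
\end{array}\right.
\end{equation}
where $c,\alpha>0$. The function $f$ is measurable in $(t,x)$, continuous in $y$, and obeys
\begin{equation}\label{growth}
|f(t,x,y)|\le C|y|^m .
\end{equation}
Given $\rho>0$, the task is to choose the kernel $\omega$ so that
\begin{equation}\label{decay}
\|y(t)\|_{L^2(0,\pi)}\le Ce^{-\rho t}\|y_o\|_{L^2(0,\pi)},\quad\forall t\ge0 .
\end{equation}

Munteanu \cite{M} proposed an explicit $\omega$, built from finitely many eigenfunctions, in the line of the proportional feedbacks of \cite{Barbu,M17}. His Theorem 2.1 asserts \eqref{decay} for $f=0$, and his Theorem 2.2 asserts it for the semilinear equation with small data. The argument follows the decomposition method of Triggiani \cite{Tri}. Its obstacle is that the eigenfunctions of the uncontrolled problem do not form a basis. It therefore uses a Riesz basis constructed from them in \cite{SDT}, a family of modified Dirichlet liftings obtained by a fixed point argument, and a Lyapunov function for the low modes. For well-posedness, for the high modes and for the nonlinear step it refers to arguments in other papers. The same basis and lifting reappear in the later work \cite{M21} on delayed controls. Abstract stabilization theorems for parabolic systems can be found in \cite{BT,BH}; we shall not use them.

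The proof below never expands the solution, so the lack of a basis plays no role. We regard the feedback as part of the boundary conditions of an ordinary differential operator. Green's formula locates the eigenvalues of this operator (Lemma \ref{l1}), and its resolvent is estimated by hand (Lemma \ref{l2}). A single contour integral then gives well-posedness, decay, and the smoothing needed for the nonlinear term.

The individual tools are classical. The gains \eqref{omega} are those of single-input modal control \cite{SM}; see \cite{MX} for the link with Cauchy matrices. Estimating a resolvent through exponential solutions goes back to Birkhoff \cite{Bir}, and was done for integral boundary conditions in \cite{Gal,DM}. The time-weighted norm in the nonlinear step is the one used by Weissler \cite{W}. Our contribution is to recognize the feedback of \cite{M} in this form, and to show that these tools suffice.

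We obtain the linear theorem of \cite{M} in full, for the same feedback, without requiring its parameters to be large. The nonlinear theorem needs a correction. It is stated in \cite{M} under \eqref{growth} alone, with any $m>0$, and in that form it is false. We prove existence and decay for $1<m\le5$, and uniqueness under the additional condition \eqref{lip}. Section \ref{s3} gives counterexamples for every other $m>0$, and shows that \eqref{growth} does not imply uniqueness.

\section{Stabilization of the equation \eqref{eq}}

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(0,\pi)$, and $\|\cdot\|$, $\ip{\cdot}{\cdot}$ for the norm and the scalar product of $L^2$. In spectral arguments functions are complex-valued. The constant $C$ may change from line to line. Put
$$\cL y:=-y''-cy,\qquad Uy:=y'(0)+y'(\pi)+\alpha y(\pi).$$

We first recompute the known spectrum of the uncontrolled problem
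\begin{equation}\label{open}
\cL y=\mu y,\qquad y(0)=0,\qquad Uy=0 .
\end{equation}
Up to a factor, $y=\sin(sx)/s$ with $s^2=\mu+c$ (read $y=x$ if $s=0$), and then
$$Uy=2\cos(\pi s/2)\,\big[y'(\pi/2)+\alpha y(\pi/2)\big].$$
If the bracket vanishes, then $s^2\int_0^{\pi/2}|y|^2=\int_0^{\pi/2}|y'|^2+\alpha|y(\pi/2)|^2$, so $s^2>0$. Hence the eigenvalues are $\lambda_j=s_j^2-c$, $j\ge0$, with eigenfunctions $\sin(s_jx)$. Here $s_{2k}=2k+1$, and $s_{2k+1}$ is the root of $\tan(\pi s/2)=-s/\alpha$ in $(2k+1,2k+2)$.

The adjoint eigenfunctions are
$$v_j(x):=\frac{\sin(s_jx)}{s_j}-(-1)^j\,\frac{\cos(s_jx)}{\alpha}.$$
They satisfy $\cL v_j=\lambda_jv_j$, $v_j'(0)=1$, $v_j(\pi)=-v_j(0)$ and $v_j'(\pi)=\alpha v_j(0)$. For even $j$ this is immediate. For odd $j$ it holds because $v_j(\pi/2)=0$, so that $v_j(\pi-x)=-v_j(x)$. Two integrations by parts now give
\begin{equation}\label{green}
\ip{\cL y}{v_j}=\lambda_j\ip{y}{v_j}-y(0)\qquad\text{if } y\in H^2(0,\pi),\ Uy=0 .
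\end{equation}
Moreover, since $s_j\ge1$, and $\sin(\pi s_j)=0$ for even $j$,
\begin{equation}\label{nonzero}
2s_j\ip{\sin(s_j\,\cdot)}{v_j}=\pi-\frac{\sin(2\pi s_j)}{2s_j}+\frac{\sin^2(\pi s_j)}{\alpha}>0 .
\end{equation}

We now define the controller. Fix $\rho>0$, any $n\ge0$ with $\lambda_{n+1}>\rho$, and any numbers $\gamma_0,\dots,\gamma_n>\rho$. Set
\begin{equation}\label{omega}
\omega:=\sum_{j=0}^n\kappa_jv_j,\qquad
\kappa_j:=\frac{\prod_{k=0}^n(\lambda_j-\gamma_k)}{\prod_{0\le i\le n,\ i\ne j}(\lambda_j-\lambda_i)} .
\end{equation}
In other words, the $\kappa_j$ are the coefficients of the partial fraction expansion
\begin{equation}\label{pf}
\prod_{j=0}^n\frac{\mu-\gamma_j}{\mu-\lambda_j}=1+\sum_{j=0}^n\frac{\kappa_j}{\mu-\lambda_j}.
\end{equation}

\begin{remark}\label{same}
For $n=2N+1$ and $\lambda_n\le\rho<\gamma_0<\dots<\gamma_n$, this is the kernel of \cite[Theorems 2.1 and 2.2]{M}. That kernel is written in terms of a basis $\Psi=(\psi_0,\dots,\psi_n)^T$ of the span of $v_0,\dots,v_n$. If $\Lambda$ is the matrix with $\cL\Psi=\Lambda\Psi$, formulas (2.7)--(2.15) of \cite{M} define it as\footnote{In the notation of \cite{M}, $d_k=\Lambda_{\gamma_k}(l_0,\dots,l_n)^T$. The numbers $l_{2j}$ defined in (2.9) there depend on $\gamma$, although the notation does not show it. In the $k$-th term they are taken at $\gamma=\gamma_k$, as the proof in \cite{M} requires and as in the matrix formula of \cite{M24}. Also, the cosine in the function $v_{k2}$ of \cite{M} must carry a plus sign for the adjoint boundary conditions stated there to hold.}
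$$-\sum_{k=0}^nd_k^TA\Psi,\qquad d_k:=(\gamma_k-\Lambda)^{-1}\Psi'(0),\qquad A:=\Big(\sum_{k=0}^nd_kd_k^T\Big)^{-1}.$$
A change of basis $\Psi\mapsto P\Psi$ sends $d_k$ to $Pd_k$ and leaves this function unchanged, so we may take $\psi_j=v_j$. Then the vectors $d_k=\big((\gamma_k-\lambda_j)^{-1}\big)_j$ are the columns of a Cauchy matrix, so $A$ exists. At $\mu=\gamma_k$, \eqref{pf} reads $\kappa^Td_k=-1$. Therefore $\kappa^TA^{-1}=-\sum_kd_k^T$, and the kernel equals $\kappa^T\Psi=\omega$.
\end{remark}

The closed-loop operator in $L^2$ is
$$\Aw y:=\cL y,\qquad\mathcal D(\Aw):=\{y\in H^2(0,\pi):\ y(0)=\ip{y}{\omega},\ Uy=0\}.$$

\begin{lemma}\label{l1}
Every eigenvalue of $\Aw$ is one of $\gamma_0,\dots,\gamma_n,\lambda_{n+1},\lambda_{n+2},\dots$. In particular, none lies in
$$\Sigma:=\{\mu\in\mathbb C:\ \operatorname{Re}\mu\le\rho+|\operatorname{Im}\mu|\}.$$
\end{lemma}

\begin{proof}
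Let $\Aw y=\mu y$ with $y\ne0$. By \eqref{green},
$$(\lambda_j-\mu)\ip{y}{v_j}=y(0),\qquad j\ge0 .$$
If $y(0)\ne0$, then $\mu$ differs from all the $\lambda_j$, and the condition $y(0)=\ip{y}{\omega}$ becomes $1=\sum_{j\le n}\kappa_j/(\lambda_j-\mu)$. By \eqref{pf}, $\mu$ is one of the $\gamma_k$.

If $y(0)=0$, then $y$ solves \eqref{open}. So $\mu=\lambda_i$ for some $i$, and $\ip{y}{v_j}=0$ for $j\ne i$. When $i\le n$ we get $0=\ip{y}{\omega}=\kappa_i\ip{y}{v_i}$. Then $\kappa_i=0$ by \eqref{nonzero}, which means that $\lambda_i$ is one of the $\gamma_k$.
\end{proof}

For $1\le p\le q\le\infty$ we put $\theta:=\frac12\big(\frac1p-\frac1q\big)$.

\begin{lemma}\label{l2}
For $\mu\in\Sigma$ and $h\in L^1$, the problem
$$\cL y-\mu y=h,\qquad y(0)=\ip{y}{\omega},\qquad Uy=0$$
has a unique solution $y=R_\mu h$ in $W^{2,1}(0,\pi)$. The operator $R_\mu:L^1\to W^{2,1}$ is bounded and holomorphic in $\mu$, and
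\begin{equation}\label{res}
\|R_\mu h\|_q\le C(1+|\mu|)^{\theta-1}\|h\|_p,\qquad\mu\in\Sigma,\quad 1\le p\le q\le\infty .
\end{equation}
\end{lemma}

\begin{proof}
The general solution of the differential equation is the solution with zero Cauchy data at $0$, plus a combination of two fundamental solutions, all entire in $\mu$. The boundary conditions form a $2\times2$ system for the two coefficients, which is invertible on $\Sigma$ by Lemma \ref{l1}. This proves everything except \eqref{res} for large $|\mu|$.

For large $\mu\in\Sigma$, the root $b=\sqrt{-\mu-c}$ satisfies $|\arg b|\le3\pi/8+o(1)$, so $\operatorname{Re}b\ge|b|/3$. Write
$$y=g+a_1e^{-bx}+a_2e^{-b(\pi-x)},\qquad g(x):=\frac1{2b}\int_0^\pi e^{-b|x-\xi|}h(\xi)\,d\xi .$$
The norm of $e^{-b|x|}$ in $L^r(\mathbb R)$ is at most $C|b|^{-1/r}$, so Young's inequality gives
$$\|g\|_q\le C|b|^{2\theta-2}\|h\|_p,\qquad\|g\|_\infty+|b|^{-1}\|g'\|_\infty\le C|b|^{\frac1p-2}\|h\|_p .$$
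Since $\omega$ is bounded, the conditions $y(0)-\ip{y}{\omega}=0$ and $b^{-1}Uy=0$ take the form
$$\left[\begin{pmatrix}1&0\\-1&1\end{pmatrix}+O(|b|^{-1})\right]\begin{pmatrix}a_1\\a_2\end{pmatrix}=O\big(|b|^{\frac1p-2}\|h\|_p\big).$$
Thus $|a_1|+|a_2|\le C|b|^{1/p-2}\|h\|_p$. The two exponentials have $L^q$ norm at most $C|b|^{-1/q}$, and so $\|y\|_q\le C|b|^{2\theta-2}\|h\|_p$. This is \eqref{res}.
\end{proof}

These two lemmas settle the linear problem.

\begin{theorem}\label{t1}
Let $f=0$ and let $\omega$ be given by \eqref{omega}. For each $y_o\in L^2$, equation \eqref{eq} has a unique solution $y(t)=S(t)y_o$ in $C([0,\infty);L^2)\cap C^1((0,\infty);L^2)$ with $y(t)\in\mathcal D(\Aw)$ for $t>0$, and this solution satisfies \eqref{decay}. More generally, $S(t)$ extends to $L^1$, and
\begin{equation}\label{smooth}
\|S(t)h\|_q\le Ct^{-\theta}e^{-\rho t}\|h\|_p,\qquad t>0,\quad1\le p\le q\le\infty .
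\end{equation}
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{M} also states the result for the same equation written in the variable $z=(I+Q)y$. Here $Qy=\sum_k\big(d_k^TA\ip{y}{\Psi}\big)D_k$, and the liftings $D_k\in L^2$ satisfy $\ip{D_k}{\Psi}=d_k$. Since $\ip{Qy}{\Psi}=\ip{y}{\Psi}$, we have $Q^2=Q$. So $I+Q$ has the bounded inverse $I-Q/2$, and the two statements are equivalent.
\end{remark}

\begin{proof}
The domain of $\Aw$ is dense. Indeed, let $0\le\chi_\varepsilon\le1$ be smooth, equal to $1$ near $0$ and supported in $[0,\varepsilon]$. For $\phi\in C_c^\infty(0,\pi)$, the function $\phi+\ip{\phi}{\omega}(1-\ip{\chi_\varepsilon}{\omega})^{-1}\chi_\varepsilon$ lies in $\mathcal D(\Aw)$ and tends to $\phi$ as $\varepsilon\to0$.

We use the generation theorem for sectorial operators \cite[Theorems 1.7.7, 2.5.2, Corollary 4.1.5]{Pazy}. It says that if $B$ is densely defined and $\|(B-\mu)^{-1}\|\le C/(1+|\mu|)$ on $\Sigma$, then $-B$ generates an analytic $C_0$-semigroup. This semigroup gives the unique solution of $y_t+By=0$, $y(0)=y_o$, in the above class, and it is the contour integral of the resolvent. By \eqref{res} with $p=q=2$ the theorem applies to $\Aw$, and
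$$S(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{-\mu t}R_\mu\,d\mu ,$$
with $\partial\Sigma$ oriented upwards. The same integral defines $S(t)$ on $L^1$.

Shift the contour to the left by $1/t$, so that $\mu=\rho-1/t+r\pm ir$, $r\ge0$. On the new contour $r+1/t\le3|\mu-\rho|\le C(1+|\mu|)$. Hence \eqref{res} yields
$$\|S(t)h\|_q\le Ce^{-\rho t}\|h\|_p\int_0^\infty e^{-rt}\Big(r+\frac1t\Big)^{\theta-1}dr\le Ct^{-\theta}e^{-\rho t}\|h\|_p .$$
The case $p=q=2$ is \eqref{decay}.
\end{proof}

Note that the contour integral converges in operator norm, locally uniformly in $t>0$, and that $W^{2,1}$ embeds compactly in $L^5$. So for $t>0$ the operators $S(t):L^1\to L^5$ are compact and norm-continuous in $t$.

We pass to the semilinear equation. As is usual for $L^2$ data (see \cite{W}), a \emph{solution} of \eqref{eq} means a function $y\in C([0,\infty);L^2)\cap C((0,\infty);L^5)$ such that $t^{3/20}\|y(t)\|_5\to0$ as $t\to0$ and
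\begin{equation}\label{mild}
y(t)=S(t)y_o+Fy(t),\qquad Fy(t):=\int_0^tS(t-\tau)f(\tau,\cdot,y(\tau))\,d\tau .
\end{equation}

\begin{theorem}\label{t2}
Let $\omega$ be given by \eqref{omega}. Let $f$ be measurable in $(t,x)$, continuous in $y$, and satisfy \eqref{growth} with $1<m\le5$. There is $\delta>0$ such that, for $\|y_o\|\le\delta$, equation \eqref{eq} has a solution, and every solution satisfies \eqref{decay}. The solution is unique if, in addition,
\begin{equation}\label{lip}
|f(t,x,y)-f(t,x,z)|\le C(1+|y|+|z|)^4|y-z| .
\end{equation}
\end{theorem}

\begin{proof}
For $0<T\le\infty$ put $[y]_T:=\sup_{0<t<T}t^{3/20}e^{\rho t}\|y(t)\|_5$. By \eqref{smooth}, $[Sy_o]_\infty\le M\|y_o\|$ for some $M$. Also $[Sy_o]_T\to0$ as $T\to0$; this is clear for $y_o\in L^5$, and follows in general by density. Since $1<m\le5$,
\begin{equation}\label{f1}
\|f(\tau,\cdot,y(\tau))\|_1\le C\|y(\tau)\|_5^m\le C[y]_T^m\,\tau^{-3/4}e^{-\rho\tau},\qquad\tau<T .
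\end{equation}
Apply \eqref{smooth} with $p=1$ and $q=5,2$, and use
$$\int_0^t(t-\tau)^{-2/5}\tau^{-3/4}d\tau=Ct^{-3/20},\qquad\int_0^t(t-\tau)^{-1/4}\tau^{-3/4}d\tau=C .$$
We obtain, with $K$ independent of $T$,
\begin{equation}\label{F}
[Fy]_T\le K[y]_T^m,\qquad\|Fy(t)\|\le Ke^{-\rho t}[y]_T^m\quad(t<T).
\end{equation}
Choose $\delta$ with $K(3M\delta)^{m-1}\le\frac12$. Then
\begin{equation}\label{half}
[Sy_o+Fy]_T\le[Sy_o]_T+\tfrac12[y]_T\qquad\text{whenever }[y]_T\le3M\delta .
\end{equation}

\emph{Decay.} For a solution $y$, the quantity $[y]_T$ is continuous in $T$ and starts from $0$. By \eqref{half}, as long as it is at most $3M\delta$, it is at most $2M\|y_o\|\le2M\delta$. Hence $[y]_\infty\le2M\|y_o\|$. Now \eqref{decay} follows from Theorem \ref{t1} and the second bound in \eqref{F}.

\emph{Existence.} Give $C((0,\infty);L^5)$ the topology of locally uniform convergence. By \eqref{half}, the map $y\mapsto Sy_o+Fy$ preserves the bound defining the closed convex set $\mathcal B=\{[y]_\infty\le2M\delta\}$. Let $y\in\mathcal B$ and let $t$ range over a compact subinterval of $(0,\infty)$. By \eqref{f1}, the part of $Fy(t)$ with $\tau>t-\varepsilon$ is uniformly $O(\varepsilon^{3/5})$ in $L^5$. The remaining part is equicontinuous in $t$ and stays in a compact subset of $L^5$, because $S:L^1\to L^5$ is compact and norm-continuous at positive times. By the Arzel\`a--Ascoli theorem, $F(\mathcal B)$ is a relatively compact subset of $C((0,\infty);L^5)$.

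If $y_k\to y$ in $\mathcal B$, then $f(\tau,\cdot,y_k(\tau))\to f(\tau,\cdot,y(\tau))$ in $L^1$, by \eqref{growth} and the continuity of $f$ in $y$. Dominated convergence gives $Fy_k(t)\to Fy(t)$, and compactness makes the convergence locally uniform. The Schauder--Tychonoff theorem now provides $y\in\mathcal B$ satisfying \eqref{mild}. By \eqref{half}, $[y]_T\le2[Sy_o]_T\to0$ as $T\to0$. Then $y(t)\to y_o$ in $L^2$ by \eqref{F}, so $y$ is a solution.

\emph{Uniqueness.} Let $y,z$ be two solutions. By \eqref{lip} and H\"older's inequality,
$$\|f(\tau,\cdot,y)-f(\tau,\cdot,z)\|_1\le C(1+\|y\|_5+\|z\|_5)^4\|y-z\|_5 .$$
The computation leading to \eqref{F} then gives
$$[y-z]_T\le C\big(T^{3/20}+[y]_T+[z]_T\big)^4[y-z]_T ,$$
so $y=z$ near $t=0$. If $y=z$ on $[0,t_0]$, the same estimate with the time origin at $t_0$ extends the equality beyond $t_0$. Hence $y=z$.
\end{proof}

\section{Examples concerning the nonlinearity}\label{s3}

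We show that the restrictions in Theorem \ref{t2} cannot be dropped. In all three examples $f$ is continuous and satisfies the hypotheses of \cite{M}. Put $w(x):=\sin(s_{n+1}x)$. By \eqref{green}, $\ip{w}{\omega}=0$, so $w\in\mathcal D(\Aw)$ and $\Aw w=\lambda_{n+1}w$.

\begin{itemize}
\item[1)] \emph{Decay fails for $0<m\le1$.} The Lipschitz function
$$f(y)=\lambda_{n+1}\max\{-1,\min\{y,1\}\}$$
satisfies \eqref{growth} for all these $m$. For every $0<\varepsilon\le1$, the function $\varepsilon w$ is a stationary solution of \eqref{eq}.

\medskip
\item[2)] \emph{Global existence fails for $m>5$, whatever the feedback.} Let $f=|y|^m$. We use a localized form of Kaplan's test function argument \cite{Kap}. Take $\phi=\zeta^3$ with $0\le\zeta\in C_c^\infty(-1,1)$ and $\int\phi=1$, so that $|\phi''|\le C\phi^{1/m}$. For $\varepsilon<1$ put $\phi_\varepsilon(x)=\varepsilon^{-1}\phi((x-\pi/2)/\varepsilon)$.

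Suppose that $y\in C([0,\infty);L^2)$, with $|y|^m$ locally integrable, solves the differential equation in the sense of distributions. Set $J=\ip{y}{\phi_\varepsilon}$ and $I=\ip{|y|^m}{\phi_\varepsilon}^{1/m}\ge|J|$. By H\"older's inequality,
$$J'\ge cJ+I^m-C_0\varepsilon^{-2}I ,$$
with $C_0$ independent of $\varepsilon$. If $J(0)>(2C_0\varepsilon^{-2})^{1/(m-1)}$, then $J$ increases and $J'\ge J^m/2$ for almost all $t>0$, which is impossible. For $y_o=\delta\phi_\varepsilon/\|\phi_\varepsilon\|$ we have $\|y_o\|=\delta$ and $J(0)=\delta\varepsilon^{-1/2}\|\phi\|_{L^2(\mathbb R)}$. Since $2/(m-1)<1/2$, the threshold is exceeded for any $\delta>0$ once $\varepsilon$ is small.

For $m>5$ and any $f$ as in \eqref{growth}, a decaying solution does exist if $\|y_o\|_\infty$ is small. Indeed, the truncation $f(t,x,\max\{-1,\min\{y,1\}\})$ satisfies \eqref{growth} with exponent $2$, so Theorem \ref{t2} applies to it. By \eqref{smooth} with $q=\infty$ and $p=\infty,1$, the resulting solution obeys $\|y(t)\|_\infty\le C\|y_o\|_\infty+C\|y_o\|^2\le1$. So it solves the original equation.

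\medskip
\item[3)] \emph{Uniqueness does not follow from \eqref{growth}.} Let $1<m\le5$ and $\bar y=e^{-\lambda_{n+1}t}w$. Choose $z=\zeta^3\not\equiv0$, where $\zeta\in C_c^\infty((0,\infty)\times(0,\pi))$ is supported in $\{\bar y>0\}$, so that $|z|\le|\bar y|/8$ and $\ip{z(t)}{\omega}=0$ for all $t$. For $\zeta$ one can take a bump in $t$ times a suitable combination of two disjoint bumps in $x$. With $\varepsilon_k=2^{-k}$ and $\eta(r)=\max\{0,1-|r-1|\}$, define
$$f(t,x,y)=(z_t+\cL z)\sum_{k\ge0}\varepsilon_k^m\,\eta\Big(\frac{y-\varepsilon_k\bar y}{\varepsilon_k^mz}\Big)$$
where $z\ne0$, and $f=0$ elsewhere.

The $k$-th term vanishes unless $|y-\varepsilon_k\bar y|<\varepsilon_k\bar y/4$, and these ranges are disjoint. Also $\bar y$ has a positive lower bound on the support of $z$, and $z_t+\cL z$ vanishes where $z$ does. Hence $f$ is continuous and satisfies \eqref{growth}. Both $\varepsilon_k\bar y$ and $\varepsilon_k\bar y+\varepsilon_k^mz$ are smooth solutions of \eqref{eq}, with the same arbitrarily small initial datum $\varepsilon_kw$.
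\end{itemize}

\section{Conclusions}

The feedback of \cite{M} is a pole placement: the closed-loop spectrum lies among the chosen numbers $\gamma_k$ and the eigenvalues $\lambda_j$ with $j>n$. At high frequencies the nonlocal conditions enter only through the invertible $2\times2$ matrix in Lemma \ref{l2}, and the feedback is a lower order term. These two facts give the linear theorem at any rate $\rho$. They also give existence and decay for small $L^2$ data when $1<m\le5$, which is the exact range of exponents, with uniqueness under \eqref{lip}. The further boundary conditions sketched in \cite[Section 3]{M} were not considered here.

\end{document}
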